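# Inferring gene regulatory networks with feedback from double knockouts and one phenotype

Claude

*Autonomous unpublished manuscript*

## Abstract

A genetic interaction screen deletes genes singly and in pairs, and records one number for each strain. We ask whether such data determine the gene regulatory network when no expression level is measured. For linear systems with generic coefficients, we give three graph conditions under which the true network is the unique sparsest network that fits the data. This includes its feedback loops and edge directions, and its signs if base synthesis rates are positive. The conditions hold for almost all networks without mutual regulation, from slightly more than logarithmic degree up to nearly complete graphs. For acyclic networks we give an exact answer: all adjacencies are determined, and an edge direction is determined if and only if the edge does not lie inside a module of an explicit type.

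**Keywords.** Gene regulatory network; Epistasis; Identifiability; Feedback.

**Frequently used abbreviations.** GRN: gene regulatory network. DAG: directed acyclic graph. LS: linear system. PB: path blocking.

## 1 Introduction

Deleting two genes often changes a phenotype by more or less than the two single deletions suggest. This deviation, called epistasis, has been measured for most gene pairs in budding yeast, with colony size as the readout [2]. The result is a symmetric table. A gene regulatory network (GRN) is directed and has feedback loops, so one entry of the table mixes many paths that run in both directions. **Does the table determine the network?**

Wang and Wang [1] classify GRN inference problems by data type. Bulk phenotype data taken at one time point after interventions form their Scenario 14. There they use the path blocking (PB) assumption and intervene on arbitrarily large sets of genes, and they recover only part of the GRN. Their linear system (LS) assumption is applied only to time series. We apply it to Scenario 14, and allow only complete deletions of at most two genes.

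Each pair of genes then supplies one equation for two unknown effects. There is no dose to vary, and the graph is unknown. We show that the GRN can nevertheless be determined.

Classical epistasis analysis orders the genes of a switch-like pathway [3]. Quantitative versions infer pathways and study which small motifs are distinguishable [4, 5, 6]. Kryazhimskiy [7] studies the forward problem of how topology produces epistasis. Identifiability results for linear networks with feedback [8, 9, 10] use the responses of many nodes. Angluin, Aspnes and Reyzin [11] learn a network from one output, but may activate or suppress arbitrarily many nodes at once. We know of no earlier theorem that determines a large unknown network with feedback from pairwise deletions and one readout.

Section 2 sets up the problem, and Section 3 states the results. Section 4 lists the known tools, and Section 5 contains the proofs. Section 6 gives examples, and Section 7 discusses limitations. Sections 2, 3 and 6 can be read without the proofs.

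## 2 Biological and mathematical setup

### 2.1 Linear system and experimental data

Consider genes $V_1,\dots,V_n$, with $n\ge2$, and a phenotype $V_0$ that regulates no gene. We write $i$ for $V_i$. After division by the degradation rates, the steady state of the linear system in [1] satisfies

$$x_j=b_j+\sum_{i=1}^n w_{ij}x_i,\qquad j=0,\dots,n,\qquad w_{jj}=0. \tag{1}$$

The graph $\mathcal G$ has an edge $i\to j$ when $w_{ij}\ne0$. The edge is an activation if $w_{ij}>0$ and an inhibition otherwise. Let $m$ be the number of edges, including edges into $0$. As in [1], every gene has a path to $0$.

**Knocking out** a set $S$ of genes replaces the equations for $j\in S$ by $x_j=0$. Let $\Delta_S$ be the resulting decrease of $x_0$. A **network** is a choice of $(w,b)$ for which these systems have unique solutions whenever $|S|\le2$. Its **data** are the wild-type value $x_0$ and all $\Delta_i$ and $\Delta_{ij}$.

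Multiplying the level of a gene by a nonzero constant does not affect the data. We call this a **change of units**.

A network is **generic** if $b_0,\dots,b_n$ and the edge weights are algebraically independent over $\mathbb Q$. For each graph, this excludes a set of parameters of measure zero. In particular, almost every stable network with positive expression levels is generic.

### 2.2 Graph conditions

Two vertices are **adjacent** if an edge joins them in either direction. Let $d(i)$ be the number of edges in a shortest path from $i$ to $0$. A gene $j$ **blocks** another gene $i$ if every path from $i$ to $0$ passes through $j$.

A path $l\to i\to k$, with $l\neq k$, is **open** if there is no edge $l\to k$. The **anchored** edges are generated by two rules: every edge into $0$ is anchored, and if one edge of an open path is anchored, so is the other.

For a gene $i$, let $B_i$ be the bipartite graph on its parents and children in which a parent $l$ and a child $k$ are joined when they are not adjacent in $\mathcal G$ and $d(k)\le d(l)+1$.

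We use three conditions.

- **(C1)** No gene blocks another gene.
- **(C2)** No two genes regulate each other. For every cycle $l\to i\to k\to l$, the vertices $l,k$ are connected in $B_i$.
- **(C3)** Every edge is anchored.

Conditions (C2) and (C3) hold whenever there is no mutual regulation and no three vertices are pairwise adjacent. Indeed, continue any edge by a path to $0$. Every two consecutive edges then form an open path.

In a directed acyclic graph (DAG), a **reversible module** is a set $X$ of at least two genes such that:

1. $X$ induces a connected subgraph, ignoring directions;
2. each vertex outside $X$ is a parent of all or none of $X$, and a child of all or none of $X$;
3. each outside parent of $X$ has an edge to each outside child of $X$.

## 3 Inferring GRN structure with double knockouts

**Theorem 1.** *Let $\mathcal N$ be a generic network with $m$ edges whose graph satisfies (C1)–(C3). Let $\mathcal N'$ be any network with the same data. If $\mathcal N'$ has at most $m$ edges, or if $\mathcal N'$ is generic, then $\mathcal N'$ equals $\mathcal N$ up to a change of units.*

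The graph of $\mathcal N'$ need not satisfy (C1)–(C3).

**Corollary.** *Join each pair of genes with probability $\theta=\theta(n)$ by one edge of uniformly random direction. Join each gene to $0$ with a fixed probability $q\in(0,1)$. Make all choices independently. If $n\theta(1-\theta)/\log n\to\infty$, then Theorem 1 applies with probability tending to $1$.*

Thus the $\binom n2$ double knockouts can determine as many as $(1-o(1))\binom n2$ regulations between genes. This is asymptotically optimal (Section 6).

**Theorem 2.** *Let $\mathcal N$ be a generic network on a DAG $\mathcal G$ with $m$ edges.*

1. *Every acyclic network $\mathcal N'$ with the same data has at least $m$ edges.*
2. *If such an $\mathcal N'$ has $m$ edges or is generic, its graph is obtained from $\mathcal G$ by reversing some edges, each lying inside a reversible module. If no edge is reversed, $\mathcal N'$ equals $\mathcal N$ up to a change of units.*
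3. *For each reversible module $X$, the graph obtained by reversing all edges inside $X$ carries a network with the same data.*

| Assumptions | Genes perturbed at once | What can be inferred |
|---|---|---|
| PB [1] | any number | partial structure |
| LS | one | no regulation between genes |
| LS + DAG | two | all adjacencies; directions exactly outside reversible modules |
| LS + (C1)–(C3) | two | full structure, including feedback |

*Table 1. Inference in Scenario 14. The LS rows concern generic networks and the sparsest fit.*

## 4 Existing related mathematical results

Call a point of an affine space over $\mathbb Q$ generic if it lies on no proper subvariety defined over $\mathbb Q$. Closures below are complex Zariski closures. We use two standard facts.

**(F1)** Let $F$ be a rational map over $\mathbb Q$ on an affine space, and let $\mathcal D$ be the closure of its image. Then $\mathcal D$ is irreducible and defined over $\mathbb Q$, and its proper subvarieties have smaller dimension. If $a$ is generic, every variety over $\mathbb Q$ containing $F(a)$ contains $\mathcal D$. Moreover, $F(a)$ is a smooth point of $\mathcal D$, with tangent space the image of $dF_a$.

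**(F2)** Consider a homogeneous linear system whose coefficients are rational functions over $\mathbb Q$. If it has a nonzero solution at a generic point, it has one wherever the coefficients are defined.

Several ideas are borrowed. Deducing global uniqueness from the tangent space at a generic data point follows Connelly's work on rigidity [12]. Removing one vertex at a time is suggested by Tanigawa's theorem that vertex-redundant rigidity implies global rigidity [13]. The propagation of reversed edges in Subsection 5.6 is modeled on Gallai's theory of transitive orientations [14]. Transposing part of a matrix is a known source of ambiguity for principal minors [15].

The data also have a Markov chain interpretation, given below. Recovering a chain from richer unordered observations is studied in [16, 17].

## 5 Novel related mathematical results

### 5.1 Use a change of units to simplify the data

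Let $W=(w_{ij})_{i,j\ge1}$ and $M=(I-W)^{-1}$. Let $w_0$ be the column $(w_{i0})$, and put $y=Mw_0$ and $y_0=1$. The row of gene levels is $x=bM$, where $b=(b_1,\dots,b_n)$.

After knocking out $S$, the levels are $x-uM$, where $u$ is supported on $S$ and $u_SM_{SS}=x_S$. Unique solvability means that $M_{SS}$ is invertible, and

$$\Delta_S=x_S(M_{SS})^{-1}y_S.$$

In a generic network $\Delta_i=x_iy_i/M_{ii}\ne0$. Hence every network with the same data has all $y_i\neq0$.

Multiply the level of gene $i$ by $y_i$. The weights become

$$p_{ij}=w_{ij}y_j/y_i,\qquad \sum_{j=0}^np_{ij}=1.$$

Define

$$P=(p_{ij})_{i,j\ge1},\quad Z=(I-P)^{-1},\quad h_{ij}=Z_{ij}/Z_{jj},\quad H=(h_{ij}),\quad \delta_i=\Delta_i.$$

In the new units $y=\mathbf 1$, so $\Delta_S=(\delta_i)_{i\in S}(H_{SS})^{-1}\mathbf 1$. For two genes,

$$\Delta_{ij}=\alpha_{ij}\delta_i+\alpha_{ji}\delta_j,\qquad \alpha_{ij}=\frac{1-h_{ij}}{1-h_{ij}h_{ji}}. \tag{2}$$

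Direct calculation also gives, for distinct genes $i,j$,

$$\alpha_{ij}+h_{ij}\alpha_{ji}=1,\qquad p_{ij}=-\frac{(H^{-1})_{ij}}{(H^{-1})_{ii}},\qquad b_iy_i=(\delta H^{-1})_i. \tag{3}$$

Thus $(p,\delta,x_0)$ determines the network up to a change of units.

Let $\mathcal P_{\mathcal G}$ be the affine space of weights on $\mathcal G$ with row sums $1$. It has dimension $m-n$. Every $(p,\delta,x_0)$ at which (2) is defined comes from a network, with $w=p$ and $b=\delta H^{-1}$. Therefore a generic network gives a generic point $(p,\delta,x_0)$.

Let $F_{\mathcal G}$ map $(p,\delta)$ to $(\delta,(\Delta_{ij}))$ by (2), and let $\mathcal D_{\mathcal G}$ be the closure of its image. A **variation** $\dot p$ is a tangent vector of $\mathcal P_{\mathcal G}$, and a dot denotes differentiation along it. Write $J\dot p=(\dot\Delta_{ij})$, with $\delta$ held fixed.

When all edge weights $p$ are positive, they define a Markov chain absorbed at $0$. For $u\neq v$, the number $h_{uv}$ is the total weight of walks from $u$ stopped at their first visit to $v$. Also, $g_{uv}=1-h_{uv}$ is the total weight of walks from $u$ to $0$ that avoid $v$.

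**A/I Remark 1.** Suppose the base synthesis rates $b_i$ are positive. Then (3) gives the sign of $y_i$, and $w_{ij}$ has the sign of $p_{ij}y_iy_j$. So whenever $p$ is determined, every edge is classified as activation or inhibition.

### 5.2 Use weak regulation to prove local uniqueness

By (F2), we can test the injectivity of $J$ at convenient points. We choose points where shortest walks dominate.

Give the edges positive lengths $\ell_{uv}$. Let $\ell(u,v)$ be the resulting directed distance, and put $\rho(u)=\ell(u,0)$. As $\epsilon\to0$, consider positive parameters with

$$p_{uv}\asymp\epsilon^{r_{uv}},\qquad r_{uv}=\ell_{uv}+\rho(v)-\rho(u),\qquad \delta_u=\epsilon^{2\rho(u)}. \tag{4}$$

Here $\asymp$ means that the ratio stays between two positive constants. Such points exist: take $p_{uv}=\epsilon^{r_{uv}}/\sum_k\epsilon^{r_{uk}}$, summing over children of $u$, and note that $\min_k r_{uk}=0$.

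Call an edge $u\to v$ **masked** if $v\to u$ is also an edge and is not longer.

**Proposition 1.** *Consider a graph satisfying (C1), with edge lengths in $\{1,3/2\}$. Along a sequence $\epsilon\to0$, suppose that (4) holds, $J\dot p=0$, and $\dot p_e/p_e$ has a finite limit $\omega_e$ for each edge $e$.*

*(a) An edge $u\to v$ has $\omega_{uv}=0$ if $v=0$, or if it is unmasked and $\ell(v,u)+\rho(u)>\rho(v)$.*

*(b) If $\omega$ vanishes on all masked edges, then $\omega=0$.*

*Proof.* Let $Q$ be the total weight of a fixed nonempty family of walks from $u$ to $v$, and let $L_0$ be their minimum length. A walk with $k$ edges and length $L\ge k$ has weight $\epsilon^{L+\rho(v)-\rho(u)}$, up to a factor between $C^{-k}$ and $C^k$ for a constant $C$. There are at most $(n+1)^k$ walks with $k$ edges. So for small $\epsilon$ the series can be differentiated termwise, and walks longer than $L_0$ are negligible. Consequently,

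$$Q\asymp\epsilon^{L_0+\rho(v)-\rho(u)},\qquad \frac{\dot Q}{Q}=\sum_\pi c_\pi\sum_{e\in\pi}\omega_e+o(1). \tag{5}$$

Here $\pi$ ranges over the shortest walks in the family, and the $c_\pi\ge0$ sum to $1$.

An edge $u\to v$ is the unique shortest walk from $u$ to $v$, since every other walk has length at least $2$. The walks from $u$ to $0$ have total weight identically $1$. Thus (5) gives $\omega_{u0}=0$ for each edge into $0$.

For distinct genes, put $\gamma_{uv}=\dot g_{uv}/g_{uv}$. By (C1) and (5), this is defined and bounded. In fact,

$$\gamma_{uv}=O(h_{uv}). \tag{6}$$

This is immediate when $h_{uv}\ge1/2$. Otherwise $|\gamma_{uv}|\le2|\dot h_{uv}|=O(h_{uv})$ by (5). Hence $\mu_{uv}=-\gamma_{uv}/h_{uv}$ is bounded. If there is no path from $u$ to $v$, then $h_{uv}=\gamma_{uv}=0$, and we set $\mu_{uv}=0$.

Put $f_{uv}=\delta_uh_{uv}$. Differentiating (2) gives

$$\frac{(1-h_{uv}h_{vu})^2}{g_{uv}g_{vu}}\,\dot\Delta_{uv}=(\delta_u-f_{vu})\gamma_{uv}+(\delta_v-f_{uv})\gamma_{vu}.$$

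Since $\delta_u\gamma_{uv}=-f_{uv}\mu_{uv}$, the equation $\dot\Delta_{uv}=0$ becomes

$$f_{uv}(\mu_{uv}+\gamma_{vu})+f_{vu}(\mu_{vu}+\gamma_{uv})=0. \tag{7}$$

Let $u\to v$ be an unmasked edge between genes. Then $\ell(v,u)>\ell(u,v)$. By (5), $f_{uv}\asymp\epsilon^{\ell(u,v)+\rho(u)+\rho(v)}$, and $f_{vu}$ is zero or satisfies the analogous estimate. So $f_{vu}/f_{uv}\to0$, and (7) gives $\mu_{uv}+\gamma_{vu}\to0$. Also, $g_{uv}\mu_{uv}=\dot h_{uv}/h_{uv}\to\omega_{uv}$ by (5). Therefore

$$\gamma_{vu}\to0\quad\Longrightarrow\quad\omega_{uv}=0. \tag{8}$$

If $\ell(v,u)+\rho(u)>\rho(v)$, then $h_{vu}\to0$. Now (6) and (8) prove (a).

For (b), suppose $\omega\ne0$. Every edge $u\to v$ with $\omega_{uv}\ne0$ is unmasked and joins two genes. Among these edges, choose one for which the shortest path from $v$ to $0$ avoiding $u$ is as short as possible.

Let $\pi$ be any shortest walk from $v$ to $0$ avoiding $u$. It repeats no vertex. For each edge $u'\to v'$ of $\pi$, the rest of $\pi$ is a strictly shorter path from $v'$ to $0$ avoiding $u'$. So $\omega_{u'v'}=0$ by minimality. Then (5) gives $\gamma_{vu}\to0$, contradicting (8). ∎

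**Proposition 2.** *Assume (C1) and no mutual regulation. Then $J$ is injective at a generic point, and $\dim\mathcal D_{\mathcal G}=m$.*

*Proof.* Otherwise (F2) gives a nonzero kernel vector at each point (4), with all lengths $1$. Normalize it so that $\max_e|\dot p_e/p_e|=1$, and pass to a convergent subsequence. No edge is masked, so the limit contradicts Proposition 1(b). Hence $dF_{\mathcal G}$ has rank $(m-n)+n=m$. ∎

### 5.3 Use the data that omit one gene

Fix a gene $i$. Eliminating it from the equations gives weights

$$p^*_{lk}=p_{lk}+p_{li}p_{ik},\qquad l,k\ne i.$$

**Proposition 3.** *Assume (C1) and (C2). At a generic point, if $(J\dot p)_{uv}=0$ for all pairs of genes $u,v\ne i$, then $\dot p^*=0$.*

*Proof.* Let $\mathcal G^*$ be the graph of $p^*$. Call an edge of it *old* if it belongs to $\mathcal G$, and *new* otherwise. The graph $\mathcal G^*$ inherits (C1). It has no self-loops, because $\mathcal G$ has no mutual regulation.

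The rows of $p^*$ sum to $1$. The matrix $I-P^*$ is a Schur complement of $I-P$, so its inverse is $Z$ with row and column $i$ removed. Thus $h^*_{uv}=h_{uv}$. The hypothesis now reads $J^*\dot p^*=0$, where $J^*$ is the map $J$ for $\mathcal G^*$.

Give old edges length $1$ and new edges length $3/2$. Two opposite edges cannot both be old or both be new. So the masked edges are exactly the new edges $l\to k$ arising from cycles $l\to i\to k\to l$.

Write $\sigma_{lk}=\dot p^*_{lk}/p^*_{lk}$. On new edges, $\sigma_{lk}=\dot p_{li}/p_{li}+\dot p_{ik}/p_{ik}$. For each masked edge, use (C2) to fix a path $l=l_1,k_1,\dots,l_t,k_t=k$ in $B_i$. Each edge of $B_i$ is a new edge, so

$$\sigma_{lk}=\sum_{a=1}^t\sigma_{l_ak_a}-\sum_{a=1}^{t-1}\sigma_{l_{a+1}k_a}. \tag{9}$$

Regard $J^*\dot p^*=0$ and (9) as a linear system for a variation $\dot p^*$ on $\mathcal G^*$. Its coefficients are rational in $(p,\delta)$. Suppose it has a nonzero solution at a generic point.

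In $\mathcal G$, give the edges at $i$ length $3/4$ and all others length $1$, and choose $(p,\delta)$ as in (4). Distances between vertices other than $i$ agree in $\mathcal G$ and $\mathcal G^*$, and $p^*$ satisfies (4) for $\mathcal G^*$. By (F2) and normalization, we obtain solutions whose $\sigma$ tends to a limit $\omega\ne0$.

A path uses at most two edges at $i$, so $d-1/2\le\rho\le d$. Let $l',k'$ be a parent and a child joined in $B_i$. There is no edge $k'\to l'$ in $\mathcal G^*$, so

$$\ell(k',l')+\rho(l')\ge2+d(l')-\tfrac12>d(k')\ge\rho(k').$$

Proposition 1(a) gives $\omega_{l'k'}=0$. By (9), $\omega$ vanishes on all masked edges. Proposition 1(b) gives $\omega=0$, a contradiction. ∎

**Proposition 4.** *Assume (C1)–(C3). At a generic point, let $\dot p^1,\dots,\dot p^n$ be variations with sum zero, such that $(J\dot p^i)_{uv}=0$ whenever $u,v\ne i$. Then every $\dot p^i$ is zero.*

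*Proof.* By Proposition 3,

$$\dot p^i_{lk}+\dot p^i_{li}\,p_{ik}+p_{li}\,\dot p^i_{ik}=0\qquad(l,k\ne i). \tag{10}$$

Suppose that (10) and $\sum_i\dot p^i=0$ have a nonzero solution. Apply (F2) at the points (4), with all lengths $1$. After normalizing and passing to a subsequence, $\dot p^i_e/p_e\to\omega^i_e$, and these limits are not all zero.

If $l\to k$ is an edge that does not touch $i$, then $p_{li}p_{ik}=O(\epsilon p_{lk})$. So (10) gives $\omega^i_{lk}=0$.

For each edge $u\to v$, put $s_{uv}=\omega^u_{uv}$. Since the variations sum to zero, $s_{u0}=0$ for edges into $0$, and $\omega^v_{uv}=-s_{uv}$ for edges between genes.

For an open path $l\to i\to k$, equation (10) gives $\omega^i_{li}+\omega^i_{ik}=0$, which says $s_{li}=s_{ik}$. Hence $s$ vanishes on every anchored edge. By (C3), all the limits vanish, a contradiction. ∎

### 5.4 Use base synthesis rates to prove global uniqueness

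By (2), varying only the base synthesis rates of a network moves its data within a linear space. We show that a competing network must produce the same linear space as the true one. These variations occur only in the proof and require no further experiment.

*Proof of Theorem 1.* Let $(p,\delta)$ and $(p',\delta)$ describe $\mathcal N$ and $\mathcal N'$, and let $\mathcal G'$ be the graph of $\mathcal N'$. Put

$$z=F_{\mathcal G}(p,\delta)=F_{\mathcal G'}(p',\delta).$$

By (F1), $\mathcal D_{\mathcal G}\subseteq\mathcal D_{\mathcal G'}$. If $\mathcal N'$ is generic, the opposite inclusion holds too. If $\mathcal N'$ has at most $m$ edges, Proposition 2 gives $\dim\mathcal D_{\mathcal G'}\le m=\dim\mathcal D_{\mathcal G}$. In both cases $\mathcal D_{\mathcal G'}=\mathcal D_{\mathcal G}$.

Let $e_i$ be the $i$th unit vector. The line $t\mapsto F_{\mathcal G'}(p',\delta+t\delta_ie_i)$ passes through $z$ and lies in $\mathcal D_{\mathcal G}$. By (F1), its direction equals $dF_{\mathcal G}(\dot p^i,\delta_ie_i)$ for some variation $\dot p^i$. Comparing coordinates with (2) gives

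$$(J\dot p^i)_{ij}=\delta_i(\alpha'_{ij}-\alpha_{ij}),\qquad (J\dot p^i)_{uv}=0\quad(u,v\ne i).$$

The two networks have the same $\Delta_{uv}$, so

$$\Big(J\sum_i\dot p^i\Big)_{uv}=\delta_u(\alpha'_{uv}-\alpha_{uv})+\delta_v(\alpha'_{vu}-\alpha_{vu})=0.$$

Proposition 2 gives $\sum_i\dot p^i=0$. Proposition 4 then gives $\dot p^i=0$ for all $i$, and hence $\alpha'=\alpha$.

By (C1), $h_{ji}<1$ at positive weights. So $\alpha_{ji}\ne0$ at the generic point. Now (3) gives $H'=H$, and then $p'=p$. ∎

### 5.5 Random networks

*Proof of the Corollary.* Since $n\theta/\log n\to\infty$, Chernoff bounds show that, with probability tending to $1$, every gene has:

- at least two children that are parents of $0$;
- a parent that is not a parent of $0$;
- at least $n\theta/4$ parents, and at least $n\theta/4$ children among the genes.

The first property gives (C1). It also gives $d\le2$, so the distance requirement in $B_i$ is automatic.

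Condition on the edges at $i$. The part of $B_i$ on genes is a random bipartite graph with edge probability $1-\theta$, and we may assume its sides have sizes $a,c\ge n\theta/4$. In any cut, one of the two parts has $s$ parents and $t$ children with $s/a+t/c\le1$. The number of possible edges across the cut is

$$s(c-t)+t(a-s)\ge\frac{sc+ta}{2}\ge\frac{(s+t)n\theta}{8}.$$

So this graph is disconnected with probability at most

$$\sum_{j\ge1}n^je^{-jn\theta(1-\theta)/8}=o(1/n).$$

If $0$ is a child of $i$, the second property attaches it to this graph. Thus all $B_i$ are connected with probability tending to $1$, which gives (C2).

Each edge of $B_i$ comes from an open path. So if one edge at $i$ is anchored, all edges at $i$ are anchored. Induction on $d(i)$ gives (C3). ∎

### 5.6 Use the DAG assumption to classify all ambiguities

*Proof of Theorem 2.* Let $\hat P=(p_{ij})_{0\le i,j\le n}$, with row $0$ equal to zero. Put

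$$A=\operatorname{diag}(x_0,\delta_1,\dots,\delta_n)(I-\hat P)^{-1}.$$

In a DAG, $Z_{jj}=1$ and $h_{ij}h_{ji}=0$ for $i\neq j$. So for distinct genes $i,j$,

$$A_{ii}=A_{i0}=\delta_i,\qquad A_{ij}A_{ji}=0,\qquad A_{ij}+A_{ji}=\delta_i+\delta_j-\Delta_{ij}. \tag{11}$$

Let $A'$ be the corresponding matrix of $\mathcal N'$, whose graph is $\mathcal G'$. Call a pair of genes **red** if $A'_{ij}\ne A_{ij}$. By (11), $A'=\phi(A)$, where the linear involution $\phi$ exchanges the entries $(i,j)$ and $(j,i)$ of every red pair.

*Step 1: counting edges.* Let $\mathcal V_{\mathcal G}$ be the closure of the set of matrices $A$ arising from $\mathcal G$. Since $A$ determines $(p,\delta,x_0)$, this variety has dimension $m+1$. By (F1), $\phi(\mathcal V_{\mathcal G})\subseteq\mathcal V_{\mathcal G'}$. This proves part 1. Under either hypothesis of part 2, the inclusion is an equality.

*Step 2: adjacencies.* Let $\mathcal L_{\mathcal G}$ be the space of matrices supported on the diagonal and the edges of $\mathcal G$. Let $\mathcal U_{\mathcal G}$ be the closure of the set of inverses of its invertible elements. By the change of units in Subsection 5.1, $\mathcal U_{\mathcal G}$ is the closure of the set of products $TD$, with $T\in\mathcal V_{\mathcal G}$ and $D$ invertible diagonal.

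Both $\mathcal V_{\mathcal G}$ and $\mathcal V_{\mathcal G'}$ are invariant under scaling rows. Moreover, $\phi$ commutes with $T\mapsto DTD$. Hence

$$\phi(TD)=D\,\phi(D^{-1}T)\,D\in\mathcal U_{\mathcal G'}.$$

By symmetry, $\phi(\mathcal U_{\mathcal G})=\mathcal U_{\mathcal G'}$. Taking tangent spaces at the identity gives $\phi(\mathcal L_{\mathcal G})=\mathcal L_{\mathcal G'}$. Thus $\mathcal G'$ is $\mathcal G$ with its red edges reversed.

If no edge is red, then $\mathcal G'=\mathcal G$. A red pair would then be joined by paths in both directions, which is impossible. So $A'=A$ in this case.

*Step 3: a forcing rule.* Suppose one of the two graphs contains $l\to i\to k$, and exactly one of these two edges is red. We claim that this graph contains $l\to k$.

Otherwise $l,k$ are nonadjacent in both graphs. Write $E_{uv}$ for the matrix units. The matrix $T=I+E_{li}+E_{ik}+E_{lk}$ has inverse $I-E_{li}-E_{ik}$, so it lies in the variety $\mathcal U$ of this graph. In the off-diagonal pattern of $\phi(T)$, the vertex $i$ is a source or a sink. So $\phi(T)$ is invertible, and its inverse has the entry $-1$ at $(l,k)$ or $(k,l)$. This contradicts Step 2.

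*Step 4: modules.* Let $X$ be a connected component, with at least two vertices, of the undirected graph of red edges. Suppose $l\notin X$ has an edge to $i\in X$, and $\{i,j\}$ is a red edge. One of the two graphs contains $l\to i\to j$, so it contains $l\to j$ by Step 3. This edge is not red, so it lies in both graphs. By connectivity, $l$ is a parent of all of $X$. The same argument applies to outside children.

Now let $l$ be an outside parent and $k$ an outside child. Choose a red edge $j\to i$ of $\mathcal G$ inside $X$, and put

$$T=I+E_{lj}+E_{ji}+E_{ik}-E_{lk}.$$

Then

$$T^{-1}=I-E_{lj}-E_{ji}-E_{ik}+E_{li}+E_{jk}\in\mathcal L_{\mathcal G}.$$

In the off-diagonal pattern of $\phi(T)$, the vertex $i$ is a source and $j$ is a sink. So $\phi(T)$ is invertible, and its inverse has the entry $1$ at $(l,k)$ or $(k,l)$. Hence $l,k$ are adjacent, and acyclicity forces $l\to k$. Thus $X$ is a reversible module, which proves part 2.

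*Step 5: reversing a module.* Let $X$ be a reversible module. Now let $\mathcal G'$ be obtained by reversing the edges inside $X$, and let $A'$ be obtained from $A$ by transposing the block $A_{XX}$.

No path leaves $X$ and returns to it, since property 2 of a module would then give a cycle. So $\mathcal G'$ is acyclic, and $A,A'$ are block triangular with $X$ as one diagonal block. In particular, $A'$ is invertible, and $(A'^{-1})_{XX}$ is the transpose of $(A^{-1})_{XX}$. Moreover,

$$A'^{-1}-A^{-1}=-A^{-1}(A'-A)A'^{-1}=-A'^{-1}(A'-A)A^{-1}.$$

The first product shows that the nonzero rows of this difference belong to $X$ or its parents. The second shows that its nonzero columns belong to $X$ or its children. Outside $X\times X$, all these positions are edges. Hence $A'^{-1}\in\mathcal L_{\mathcal G'}$.

Since $\mathcal G'$ is acyclic and the diagonal is unchanged, $A'=\operatorname{diag}(x_0,\delta)(I-\hat P')^{-1}$ with $\hat P'$ supported on $\mathcal G'$. Column $0$ is unchanged, so the gene rows of $\hat P'$ sum to $1$. By (11), this network has the same data. By part 1, all its $m$ edge weights are nonzero. This proves part 3. ∎

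**A/I Remark 2.** If the DAG has no reversible module, then $p$ is determined, and A/I Remark 1 classifies every edge. This covers every DAG without a feed-forward loop, counting those that end at $V_0$.

## 6 Examples

**A ring.** Take the cycle $1\to2\to3\to4\to1$, with all four genes regulating $0$. Transposing $W$ and exchanging $b_i$ with $w_{i0}$ preserves $b(I-W)^{-1}w_0$ under every knockout. So the direction of the ring cannot be inferred. Here (C1) and (C2) hold, which shows that (C3) cannot be dropped.

Now add a gene $5$ whose only edges are $5\to1$ and $5\to3$. The open paths $5\to1\to0$ and $5\to3\to0$ anchor these edges. Then $5\to1\to2$ anchors $1\to2$, and the rest of the ring follows. By Theorem 1, the wild type and fifteen knockout strains determine the whole network. Path blocking determines no edge of the ring, because each of its genes is a parent of $0$ [1, Proposition 1].

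**A bypass that imitates feedback.** Consider two networks, each with five edges:

- $1\to2\to3\to4\to0$ together with $1\to4$, where $p_{12}=t$;
- $1\to4\to0$ together with the cycle $4\to2\to3\to4$, where $p_{42}=t$.

Both have $h_{12}=h_{13}=t$, $h_{21}=h_{31}=0$ and $h_{14}=h_{23}=h_{24}=h_{34}=1$. When $h_{ij}=1$, equation (2) reduces to $\Delta_{ij}=\delta_j$. So with the same $\delta$ and $x_0$, they have the same data. The first satisfies (C2) and (C3), which shows that (C1) cannot be dropped.

**An ambiguity from [1].** The first network above, with and without an extra edge $1\to3$, forms the pair in [1, Fig. 6]. Path blocking and ancestor-descendant relations together cannot separate them. Neither has a reversible module, so under the DAG assumption double knockouts determine each of them.

**Limits of the data.** Single knockout data are always fitted by a network whose only edges are $i\to0$, so pairs are necessary. If $m>n+\binom n2$, the domain of $F_{\mathcal G}$ has larger dimension than its target, and a continuum of inequivalent networks on the same graph fits generic data. The edge count in the Corollary is therefore asymptotically optimal.

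Finally, some restriction on competing networks is unavoidable. One can move $(h_{ij},h_{ji})$ along a curve on which (2) is constant, and obtain other networks from (3). Theorem 1 says that all of them have more edges and non-generic coefficients.

## 7 Discussion and conclusions

Under the LS assumption, the symmetric table of double knockout phenotypes determines a directed GRN for a wide class of graphs with feedback. For DAGs, reversible modules are the only obstruction.

For graphs with cycles, (C1)–(C3) are sufficient conditions, and we have not characterized all identifiable graphs. In particular, Theorem 1 does not cover a true network with mutual regulation.

The theorems concern exact data. They give neither an efficient algorithm for the sparsest fit nor a bound on the effect of noise, and we have not tested them on simulated or real screens. They also assume that every relevant gene is included, that every gene has a nonzero base synthesis rate, and that linearity persists after complete deletions. Whether the conclusions survive an unknown nonlinear readout, as one expects for growth rate, remains open.
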